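# AN ELEMENTARY PROOF OF THE FREE-BOUNDARY THEOREM FOR BANDITS WITH EXPONENTIAL AND POISSON REWARDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give an elementary proof of the theorem of Ding and Ryzhov (2013) that identifies the Gittins value function of a gamma-exponential or gamma-Poisson bandit with the solution of a free-boundary problem. The theorem was stated without a class of solutions, and it is false without one. We prove it for solutions that are bounded, locally Lipschitz, and continuously differentiable along the drift of the belief state. This includes all bounded $C^1$ solutions. We also prove that the value function is such a solution, so no case in which the original conclusion holds is excluded. The proof consists of one identity for the discrete Bellman equation and one maximum principle, and it uses no stochastic calculus.

## 1 INTRODUCTION

We study a decision-maker who collects rewards from an alternative of unknown value, and who may retire at any time in exchange for a known reward rate. This stopping problem determines the Gittins index, and through it the optimal policy for a multi-armed bandit (Gittins et al. 2011). For Gaussian rewards, Brezzi and Lai (2002) approximated the index by passing to continuous time. Ding and Ryzhov (2013) carried this idea over to exponential and Poisson rewards. Their Theorems 1 and 2 assert that a solution of a certain free-boundary partial integro-differential equation (PIDE) must be the value function. The framework is developed further, for conditional Lévy processes, in Ding (2014) and Ding and Ryzhov (2016). We know those two works only from their abstracts, and our comparisons refer to the 2013 paper.

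The argument outlined there computes the characteristic operator of the value function, computes its infinitesimal operator from Itô's formula and a compensator for the jumps, and appeals to general theory to equate the two. This presupposes that the value function is smooth. It also leads from the value function to the PIDE, so the stated implication still needs a uniqueness or verification argument.

In this paper, we replace these steps by two observations. First, in coordinates that remove the drift, the discrete Bellman equation becomes an identity with no free boundary in it. Its limit gives the PIDE, the required differentiability, and the fit at the boundary all at once. Second, a maximum principle shows that the excess of any solution over the retirement payoff is monotone, and the same principle then shows that two solutions coincide. Both reward models are handled together. We assume neither of the two inequalities usually required in a verification theorem, and no regularity of the boundary curve. We do require solutions to be bounded, locally Lipschitz, and continuously differentiable along the drift. These conditions follow from the conclusion of the theorem, and Section 4 shows that some such conditions are needed.

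Several ingredients have precedents. Proving monotonicity by induction on Bellman's equation is classical; see Yu (2011) for exponential-family bandits. The link between obstacle problems and evolution equations containing a positive part is known for diffusion operators (Akagi and Kimura 2015; Akagi and Efendiev 2018). Doubling the space variable is a standard device in comparison proofs (Crandall et al. 1992). For American options, Peskir (2005) proves uniqueness of the boundary without assuming that a candidate dominates the payoff, Bayraktar (2009) characterizes the value under jumps as a unique bounded solution, and Bayraktar and Xing (2009) use monotonicity of the jump integral in the stopping region. Lange and Ralph (2026) also reach continuous-time stopping through discrete stopping opportunities, although they avoid generator equations and smooth fit.

## 2 THE STOPPING PROBLEM AND ITS PIDE

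Section 2.1 puts the two learning models into a common notation. Section 2.2 states the free-boundary problem and defines its solutions.

### 2.1 Learning with Exponential and Poisson Rewards

Let $\lambda$ have a gamma prior with shape $a$ and rate $b$. Let $X_s$ be the reward accumulated by time $s$, with natural filtration $(\mathscr F_s)$.

- In the *gamma-exponential* model, $a>1$ and, given $\lambda$, $X$ is a gamma process for which $X_s$ has shape $s$ and rate $\lambda$. We put $(t,x)=(a-1,b)$ and $\theta=1/\lambda$.
- In the *gamma-Poisson* model, given $\lambda$, $X$ is a Poisson process with rate $\lambda$. We put $(t,x)=(b,a)$ and $\theta=\lambda$.

By conjugacy, the belief state in either model is the Markov process $(t+s,x+X_s)$ on $(0,\infty)^2$. The mean reward rate is $m=x/t$ initially, and $m_s=(x+X_s)/(t+s)=\mathbb E(\theta\mid\mathscr F_s)$ at time $s$.

Fix a discount rate $c>0$ and a retirement reward $R>0$. The value function is

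$$V^*(t,x)=\sup_\tau \mathbb E\left[e^{-c\tau}(R-m_\tau)\right]=\sup_\tau \mathbb E\left[e^{-c\tau}(R-\theta)\right],\tag{1}$$

where $\tau$ ranges over stopping times and $\tau=\infty$ pays zero. The second equality is optional sampling: $m_\tau=\mathbb E(\theta\mid\mathscr F_\tau)$ on $\{\tau<\infty\}$. Clearly $(R-m)^+\le V^*\le R$.

Define measures on $y>0$, for the two models respectively, by

$$\nu_{t,x}(dy)=\frac1y\left(\frac{x}{x+y}\right)^{t+1}dy,\qquad \nu_{t,x}(dy)=\frac xt\,\delta_1(dy).$$

In both cases, $\int y\,\nu_{t,x}(dy)=m$, and $\nu_{t,x}\le\nu_{t,x'}$ for $x\le x'$. We need two further facts.

**Proposition 1** (i) $X_h$ is stochastically increasing in $x$ and decreasing in $t$. (ii) As $h\downarrow0$, the measure $h^{-1}y\,\mathbb P(X_h\in dy)$ converges to $y\,\nu_{t,x}(dy)$ in total variation.

*Proof.* (i) A gamma variable increases stochastically with its shape and decreases with its rate. So, in both models, $\theta$ increases stochastically with $x$ and decreases with $t$. The conditional law of $X_h$ increases stochastically with $\theta$.

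(ii) Integrating out $\lambda$, we find that the first measure has density

$$\frac{\Gamma(t+1+h)}{\Gamma(t+1)\Gamma(1+h)}\,\frac{y^h\,x^{t+1}}{(x+y)^{t+1+h}}\quad(y>0),\qquad\text{or}\qquad \frac{\Gamma(x+y)}{\Gamma(x)\Gamma(y)}\,\frac{t^x\,h^{y-1}}{(t+h)^{x+y}}\quad(y=1,2,\dots).$$

These converge pointwise to the density of $y\,\nu_{t,x}(dy)$. All the measures have mass $m$, because $\mathbb EX_h=hm$. By Scheffé's lemma, pointwise convergence of densities with equal mass implies convergence in $L^1$. ∎

### 2.2 The Free-Boundary Problem

The PIDEs of Ding and Ryzhov (2013), in the variables $(a,m)$ and $(b,m)$ respectively, are

$$\frac{\partial V}{\partial a}-\frac m{a-1}\frac{\partial V}{\partial m}+\int_0^\infty\left[V(a,m+z)-V(a,m)\right]\frac1z\left(\frac m{m+z}\right)^a dz=cV,\tag{2}$$

$$\frac{\partial V}{\partial b}-\frac mb\frac{\partial V}{\partial m}+m\left[V\left(b,m+\tfrac1b\right)-V(b,m)\right]=cV.\tag{3}$$

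From now on we regard $V$ as a function of $(t,x)$, and $\partial_t$ denotes the derivative at fixed $x$, that is, along the drift. By the chain rule, the first two terms of (2) or (3) equal $\partial_tV$ wherever $V$ is differentiable, and we take this as their meaning. After the substitution $z=y/t$, both equations read

$$\partial_tV+JV=cV,\qquad\text{where}\quad JV(t,x)=\int\left[V(t,x+y)-V(t,x)\right]\nu_{t,x}(dy).\tag{4}$$

Call $V$ *regular* if it is bounded and locally Lipschitz on $(0,\infty)^2$, and $\partial_tV$ exists and is continuous there. Every bounded $C^1$ function is regular. A *regular solution* of the free-boundary problem is a regular $V$, together with an arbitrary function $m^*:(0,\infty)\to(0,\infty)$, such that (4) holds for $m>m^*(t)$ and $V=R-m$ for $m\le m^*(t)$.

For regular $V$, the quotients $[V(t,x+y)-V(t,x)]/y$ are bounded over all $y>0$ when $(t,x)$ stays in a compact set. Hence $JV$ is finite and, by dominated convergence, continuous. In particular, a regular solution also satisfies (4) at $m=m^*(t)$.

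It is convenient to work with the *excess* $u=V-(R-m)$. Put

$$Hu=Ju+c(m-R),\qquad Au=\partial_tu-cu+Hu,\qquad \beta(t)=t\,m^*(t).$$

Since $\partial_tm+Jm=-m/t+m/t=0$, the free-boundary problem becomes

$$u=0\ \text{ for }x\le\beta(t),\qquad Au=0\ \text{ for }x\ge\beta(t).\tag{5}$$

## 3 THE VALUE FUNCTION AS THE UNIQUE SOLUTION

We first show that $V^*$ is a regular solution. Its excess turns out to satisfy a single equation on the whole state space.

**Proposition 2** The function $V^*$ is regular, and its excess $w$ satisfies

$$cw-\partial_tw=(Hw)^+.\tag{6}$$

Moreover, $V^*$ is a regular solution, with a boundary satisfying $Rct/(1+ct)\le m^*(t)\le R$.

*Proof.* Let $w_h$ be the excess of the value obtained when $\tau$ in (1) is restricted to $\{0,h,2h,\dots,\infty\}$. Rounding $\tau$ up to this grid changes $e^{-c\tau}$ by at most $ch$. The second form of (1) therefore gives $|w-w_h|\le ch(R+m)$. Likewise, truncating $\tau$ at $nh$ changes its expected payoff by at most $e^{-cnh}(R+m)$. By backward induction, the excess for the grid $\{0,h,\dots,nh\}$ is $T^n0$, where

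$$T\varphi(t,x)=\left[e^{-ch}\,\mathbb E\varphi(t+h,x+X_h)+(1-e^{-ch})(m-R)\right]^+.$$

Thus $T^n0\uparrow w_h$, and monotone convergence gives Bellman's equation $w_h=Tw_h$.

Call a function *monotone* if it is nondecreasing in $x$ and nonincreasing in $t$. Since $\mathbb Em_h=m$,

$$m-T\varphi=\min\left\{m,\ e^{-ch}\,\mathbb E\left[(m-\varphi)(t+h,x+X_h)\right]+(1-e^{-ch})R\right\}.$$

By Proposition 1(i), if $\varphi$ and $m-\varphi$ are monotone, then so are $T\varphi$ and $m-T\varphi$. Starting from $\varphi=0$ and taking limits, we see that $w_h$, $m-w_h$, $w$ and $m-w$ are all monotone. Hence $w_h$ and $w$ are locally Lipschitz, and their difference quotients in $x$ lie in $[0,1/t]$.

Now write Bellman's equation as $w_h(t,x)=\left[e^{-ch}w_h(t+h,x)+B_h\right]^+$, where

$$B_h=e^{-ch}\,\mathbb E\left[w_h(t+h,x+X_h)-w_h(t+h,x)\right]+(1-e^{-ch})(m-R).$$

The main observation is that the first term can be taken out of the positive part:

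$$w_h(t,x)-e^{-ch}w_h(t+h,x)=B_h^+.\tag{7}$$

Indeed, if $w_h(t,x)>0$, the left side equals $B_h$, and it is nonnegative by monotonicity. If $w_h(t,x)=0$, then $w_h(t+h,x)=0$ by monotonicity, so $B_h\le0$ and both sides vanish.

The expectation in $B_h$, divided by $h$, is the integral of $[w_h(t+h,x+y)-w_h(t+h,x)]/y$ against $h^{-1}y\,\mathbb P(X_h\in dy)$. This quotient lies in $[0,1/t]$ and converges to $[w(t,x+y)-w(t,x)]/y$. By Proposition 1(ii) and bounded convergence, $B_h/h\to Hw$ pointwise, with $|B_h/h|\le m/t+c|m-R|$.

Multiply (7) by $e^{-ct}/h$ and integrate over $t\in[t_1,t_2]$. The left side becomes the average of $e^{-ct}w_h(t,x)$ over $[t_1,t_1+h]$ minus its average over $[t_2,t_2+h]$. Letting $h\downarrow0$, we obtain

$$e^{-ct_1}w(t_1,x)-e^{-ct_2}w(t_2,x)=\int_{t_1}^{t_2}e^{-ct}\,(Hw)^+(t,x)\,dt.$$

The integrand is continuous, by the dominated convergence argument of Section 2.2. So $\partial_tw$ exists, is continuous, and satisfies (6). Thus $V^*$ is regular.

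Both $cw$ and $-\partial_tw$ are nonnegative. Wherever $w>0$, equation (6) therefore gives $Hw>0$, and hence $Aw=0$. Since $Hw\le m/t+c(m-R)$, it also follows that $w=0$ for $m\le Rct/(1+ct)$. For $m>R$, we have $w\ge m-R>0$. As $w(t,\cdot)$ is continuous and nondecreasing, its zero set is an interval $(0,\beta(t)]$, and $m^*(t)=\beta(t)/t$ has the required properties. ∎

We next show that there is no other regular solution. This part involves no probability, and rests on the following maximum principle.

**Proposition 3** Let $u$ and $v$ be excesses of regular functions, and suppose that $u(t,x)>v(t,x')$ for some $t$ and some $x\le x'$. Then such a triple $(t,x,x')$ can be chosen so that

$$Au(t,\xi)<Av(t,x')\quad\text{for every }\xi\in[x,x']\text{ with }u(t,\xi)=u(t,x).$$

*Proof.* Let $(t_0,x_0,x_0')$ be the given triple, and put $\tilde v=v+\varepsilon e^{ct}(1+m)$. Then $A\tilde v=Av$, because $\partial_tm+Jm=0$. Choose $\varepsilon>0$ so small that

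$$\Phi(t,x,x')=u(t,x)-\tilde v(t,x')$$

is positive at the given triple. On the closed set $\{t\ge t_0,\ x_0\le x\le x'\}$, the difference $u(t,x)-v(t,x')$ is bounded above, while $e^{ct}(1+x'/t)\to\infty$ as $t+x'\to\infty$. So $\Phi$ attains a positive maximum on this set.

Let $(t,x,x')$ be any maximizer. Increasing $t$ shows that $\partial_tu(t,x)\le\partial_t\tilde v(t,x')$. Adding $y>0$ to both $x$ and $x'$, or to $x'$ alone, shows that

$$\tilde v(t,x'+y)-\tilde v(t,x')\ \ge\ \max\left\{u(t,x+y)-u(t,x),\ 0\right\}.$$

Since $\nu_{t,x}\le\nu_{t,x'}$, this gives $Ju(t,x)\le J\tilde v(t,x')$. Therefore

$$Au(t,x)-A\tilde v(t,x')\le-c\,\Phi(t,x,x')+c(x-x')/t<0.$$

For $\xi$ as in the statement, $(t,\xi,x')$ is also a maximizer, so the same inequality holds there. ∎

Two applications of this principle give Theorems 1 and 2 of Ding and Ryzhov (2013) for regular solutions, and Proposition 2 supplies their converse.

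**Theorem 1** Let $c,R>0$. In both the gamma-exponential model (2) and the gamma-Poisson model (3), the free-boundary problem has exactly one regular solution $(V,m^*)$, and $V$ is the value function (1).

*Proof.* By Proposition 2, only uniqueness remains. Let $u$ be the excess of a regular solution, with boundary $\beta$ as in (5).

First, $u$ is nondecreasing in $x$. If not, apply Proposition 3 with $v=u$. Since $u(t,x)\ne u(t,x')$, we have $x'>\beta(t)$. The point $\xi=\max\{x,\beta(t)\}$ lies in $[x,x']$ and satisfies $u(t,\xi)=u(t,x)$. But (5) gives $Au(t,\xi)=0=Au(t,x')$, a contradiction. In particular, $u\ge0$.

Second, $Au<0$ for $x<\beta(t)$. At any point with $x\le\beta(t)$, the function $u$ attains its minimum value $0$. So $\partial_tu=0$ there, and

$$Au(t,x)=\int u(t,x+y)\,\nu_{t,x}(dy)+c(x/t-R).$$

This expression is strictly increasing in $x$, and by (5) it vanishes at $x=\beta(t)$. Thus $Au\le0$ everywhere, and $u$ determines $\beta(t)$ as the smallest zero of $Au(t,\cdot)$.

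Finally, let $u$ and $v$ be the excesses of two regular solutions. If $u>v$ somewhere, Proposition 3 gives a triple with $u(t,x)>v(t,x')\ge0$ and $Au(t,x)<Av(t,x')\le0$. This is impossible, because (5) gives $Au=0$ wherever $u>0$. Hence $u\le v$, and by symmetry $u=v$. ∎

## 4 THE SOLUTION CLASS AND EXAMPLES

The original statements display only the PIDE and the condition $V=R-m^*$ on the boundary. These do not determine $V$. In either model, take

$$V=(R-m)^+,\qquad m^*\equiv R.$$

The boundary condition holds. The PIDE holds for $m>R$, since $V$ vanishes there and all jumps are upward. However, starting from $m=R$, the rule that retires at time $1$ if $m_1<R$, and otherwise never retires, earns $e^{-c}\,\mathbb E(R-m_1)^+$. This is positive because $\mathbb P(X_1<R)>0$. So $V\ne V^*$.

What fails in this example is the continuity of $\partial_tV$ across the boundary, which is our form of the smooth-fit condition. If the boundary is a $C^1$ curve and $V$ is $C^1$ up to it, this continuity follows from the usual condition $\partial V/\partial m=-1$ on the curve. Differentiability of this kind is implicit in the original use of Itô's formula.

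Boundedness cannot simply be omitted either, at least in the gamma-Poisson model. The boundary $\beta$ of $V^*$ is nondecreasing, so it has a point of continuity. Hence the strip $\{\beta(t)<x<\beta(t)+1\}$ contains an open rectangle. Let $k\not\equiv0$ be smooth with compact support in this rectangle, extended by zero, and put

$$d(t,x)=\frac{e^{ct}t^x}{\Gamma(x)}\sum_{n\ge0}(-\partial_t)^nk(t,x-n).$$

The sum is locally finite, so $d$ is smooth. It vanishes for $x\le\beta(t)$, but not identically on the rectangle. A telescoping calculation gives $\partial_td+Jd-cd=e^{ct}t^xk(t,x+1)/\Gamma(x)$, which is zero for $x\ge\beta(t)$. Thus $V^*+d$ differs from $V^*$ and meets every requirement except boundedness.

Regularity costs nothing in the scope of the theorem. By Proposition 2, any solution that equals the value function is regular. Theorem 1 therefore covers every solution for which the original conclusion is true.

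## 5 CONCLUSION

We have shown that the gamma-exponential and gamma-Poisson value functions are the unique regular solutions of their free-boundary problems. The identity (7) replaces the characteristic operator, Itô's formula and the matching of the two operators, while Proposition 3 replaces a verification argument. The proof also establishes existence, which Ding and Ryzhov (2013) supported numerically, with the first-order terms of the PIDE read as one derivative along the drift. We have not needed or proved that the value function is separately differentiable in $m$, and we make no claim about other conditional Lévy models.
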